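# Subsampling MCMC for Arbitrary Convex Regression Losses: Nearly Linear Time per Effective Draw after a Pilot Run

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider posteriors on $\mathbb R^p$ whose negative log density is a sum of $n$ convex functions of linear predictors. We assume no smoothness, curvature bound or approximate normality. The method works in exact real arithmetic, and its set-up takes $\tilde O(p)$ independent pilot draws from the posterior and $\tilde O(np^2)$ operations. Outside an event of probability $\varepsilon$, it then returns $T$ terms of a stationary sequence whose marginal is the posterior and whose inefficiency factor is at most 3 for every square integrable function. The expected cost per draw is $\tilde O(np)$ operations for every data set, where $\tilde O$ hides powers of $\log(nT/\varepsilon)$ only. An effective draw therefore costs a polylogarithmic number of passes over the data. For logistic and Poisson regression with a Gaussian prior, subsampling reduces the cost to $\tilde O(p+n_*)$ likelihood contributions. Here $n_*$ counts the linear predictors whose posterior standard deviation exceeds an inverse logarithm.

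## 1. Introduction

The cost of Markov Chain Monte Carlo (MCMC) per effective draw is the cost of an iteration times the inefficiency factor of the chain. In a regression with $n$ observations and $p$ coefficients, a standard iteration makes one pass over the data, and the inefficiency factor grows with $p$ and with the irregularity of the posterior. This article shows that, after a pilot run, the product can be reduced to a polylogarithmic number of passes whenever the losses are convex.

**Subsampling MCMC.** Quiroz, Kohn, Villani and Tran (2019) view the log-likelihood as a population total, and estimate it from a subsample with control variates. Their theory is for a fixed number of parameters, bounded third derivatives and a posterior obeying the Bernstein–von Mises theorem. They note that their parameter expanded control variates are only locally accurate, and that their data expanded ones deteriorate with the dimension. They set aside Probability Proportional-to-Size (PPS) sampling because of the cost of the size measures.

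Cornish et al. (2019) and Prado et al. (2026) give exact methods based on bounds for Taylor remainders. Bardenet et al. (2017) ask whether subsampling can help when the Gaussian approximation is poor. Johndrow et al. (2020) prove negative results for chains that rely on a fixed number of summary statistics.

**Our contribution.** We bound the cost per effective draw for every proper posterior built from convex losses of linear predictors. The class includes separable logistic regression with a Gaussian prior, quantile regression, the Bayesian lasso and linear inequality constraints.

In their bankruptcy example, Quiroz et al. always evaluate one group of observations and subsample the rest. We use the same division.

- With all observations in the first group, an effective draw costs $\tilde O(n)$ loss evaluations and $\tilde O(np)$ operations (Corollary 1). No condition number appears.
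- For logistic and Poisson regression, all observations with a well determined linear predictor can go in the second group. Together they cost $\tilde O(p)$ evaluations (Corollary 2).

Both bounds are in expectation, in real arithmetic, and after a set-up that uses $\tilde O(p)$ posterior draws.

**Dimension and scalability.** We attach an auxiliary variable to each observation in the first group. Its loss then becomes a wall of a convex set, and we let a particle bounce between the walls. Three facts make this efficient.

1. Convexity forces the covariance of the augmented vector to be, within a factor of two, a diagonal matrix plus a matrix of rank $\tilde O(p)$. We can therefore work in standardized coordinates at cost $\tilde O(p)$ per bounce.
2. Each wall involves only two linear functions of the position, and needs only polylogarithmically many inspections per unit time.
3. The particle decorrelates in polylogarithmic time. Subsampling the second group slows it by a factor controlled by one matrix norm.

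**Related approaches.** For a general log-concave density, standardized and with a warm start, samplers based on density values need $\tilde O(p^2)$ evaluations (see Kook and Vempala, 2026). Here each evaluation is a pass. For the special case of a uniform distribution on a polytope, the best bound known to us is $\tilde O(np^2)$ operations per draw after rounding. It comes from the lazy constraint checking of Mangoubi and Vishnoi (2019), also used by Jia et al. (2021), together with Klartag (2023). We remove a factor of $p$ from it.

For smooth finite sums, Chen et al. (2026) need $\tilde O(n+K\sqrt{np})$ gradients of individual terms, where $K$ is a condition number. OpenAI (2026) and Guo et al. (2026) need $p^{o(1)}$ full gradients at fixed condition number and accuracy. These results require no pilot run, but they assume smoothness and depend polynomially on the conditioning, or hold it fixed.

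Several ingredients are borrowed.

- The auxiliary variables are those of Edwards and Sokal (1988) and Damien et al. (1999). Reflection is used by Neal (2003) and Gryazina and Polyak (2014).
- Inspecting a constraint at a rate set by its distance is the idea of Mangoubi and Vishnoi (2019).
- Random reflections by single terms are due to Peters and de With (2012) and Bouchard-Côté et al. (2018). Bierkens et al. (2019) combine such dynamics with control variates.
- Our mixing proof adapts the divergence method of Cao et al. (2023) and Lu and Wang (2022), which Eberle and Lörler (2024) extend to reflecting boundaries. Liu et al. (2026) use related dynamics in an oracle model.

The main new steps are the low rank structure in Lemma 1 and its use to obtain a bound for arbitrary convex losses, with or without subsampling.

**Article outline.** Section 2 constructs the augmented target. Section 3 gives the sampler and the main theorem, and Section 4 applies it. Section S1 describes the implementation, Section S2 contains the proofs, and Section S3 treats logistic and Poisson regression.

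## 2. Auxiliary Variables and Control Variates

### 2.1. The model and the computational cost

**Assumption 1.** The posterior is a probability density on $\mathbb R^p$ of the form
$$\pi(\theta)\propto\exp\Big(-\sum_{i=1}^n f_i(\eta_i)\Big),\qquad \eta_i:=x_i^T\theta,$$
where $x_i\ne0$ and each $f_i:\mathbb R\to(-\infty,\infty]$ is convex and lower semicontinuous.

The responses are absorbed in the $f_i$. A Gaussian prior, or independent log-concave priors, contribute $p$ of the $n$ terms. Since $\pi$ is proper, the $x_i$ span $\mathbb R^p$. Let $\Sigma$ be the posterior covariance, and let $\bar\eta_i$ and $\sigma_i$ be the posterior mean and standard deviation of $\eta_i$.

We count evaluations of a single $f_i$, and exact operations on real numbers. The latter include elementary functions and the generation of uniform and normal variables. Fix the number of draws $T$ and a tolerance $\varepsilon\in(0,1/2)$, and put
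$$L:=C_0\log(2nT/\varepsilon),$$
where $C_0$ is a sufficiently large absolute constant. The constants $c$, $C$ and those implied by $\lesssim$ are absolute and do not depend on $C_0$. The notation $\tilde O$ hides a fixed power of $L$. A probability is *negligible* if it is at most $(nTL)^Ce^{-cL}$.

### 2.2. A low rank description of the losses

Draw $\theta\sim\pi$ and put $u_i=f_i(\eta_i)+E_i$, with independent standard exponential $E_i$. Then $(\theta,u)$ has the log-concave density proportional to
$$\exp\Big(-\sum_i u_i\Big)\prod_i 1\{u_i\ge f_i(\eta_i)\}.\tag{2.1}$$
Its covariance is $\Gamma=J+\operatorname{Cov}F(\theta)$, where $J:=\operatorname{diag}(0_p,I_n)$ and $F(\theta):=(\theta,f_1(\eta_1),\dots,f_n(\eta_n))$.

Let $N:=\lceil pL^5\rceil$, and let $\theta^{(1)},\dots,\theta^{(2N)}$ be independent pilot draws from $\pi$. Let $B$ be the matrix with the $N$ columns $\{F(\theta^{(2j)})-F(\theta^{(2j-1)})\}/\sqrt{2N}$, and put
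$$G:=J+BB^T.$$

**Lemma 1.** *Under Assumption 1, except with negligible probability,*

*(i) $\Gamma/2\preceq G\preceq2\Gamma$;*

*(ii) $|x_i^T\theta^{(1)}-\bar\eta_i|\le L\sigma_i$ for all $i$.*

Thus $\tilde O(p)$ draws suffice to estimate a covariance matrix of order $n+p$. We call the pilot *good* if (i) and (ii) hold. Lemmas 2–5 are conditional on a good pilot. All lemmas are proved in Section S2.

### 2.3. Control variates and the sampling design

Let $D\subseteq\{1,\dots,n\}$ be the set of terms that are always tracked. The others will be subsampled.

**Assumption 2.** For each $i\notin D$, the loss $f_i$ is finite on $[\bar\eta_i-9L\sigma_i,\bar\eta_i+9L\sigma_i]$, and its slopes there lie in an interval of length $\omega_i$. For a given $\kappa\ge1$,
$$\sum_{i\notin D}\frac{\omega_i}{\sigma_i}\,x_ix_i^T\preceq\kappa\,\Sigma^{-1}.$$

The assumption always holds with $D=\{1,\dots,n\}$ and $\kappa=1$.

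Put $s_i^2:=(x_i,0)^TG(x_i,0)$, so that $\sigma_i^2/2\le s_i^2\le2\sigma_i^2$. Let $I_i$ be the interval with centre $x_i^T\theta^{(1)}$ and half-width $5Ls_i$. It contains $\bar\eta_i\pm2.5L\sigma_i$ and lies inside $\bar\eta_i\pm9L\sigma_i$.

Divide $I_i$ into $\lceil e^L\rceil$ equal cells. Let $\hat f_i$ interpolate $f_i$ linearly on each cell where both end values are finite, and let it be $+\infty$ elsewhere. Then $\hat f_i\ge f_i$, and its epigraph $P_i\subset\mathbb R^2$ is a convex polygonal region. The grid is never stored. Define the perturbed posterior $\hat\pi\propto\exp(-\sum_i\hat f_i(\eta_i))$.

For $i\notin D$, let $c_i-\hat\omega_i$ and $c_i+\hat\omega_i$ be the first and last slopes of $\hat f_i$. We use the linear control variate $c_i\eta_i$ and define
$$d_i(\eta):=\hat f_i(\eta)-c_i\eta,\qquad R_i:=\hat\omega_is_i,\qquad b:=\sum_{i\notin D}c_ix_i.$$
The $R_i$ are the size measures for PPS sampling. They are computed once.

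Let $w:=(\theta,(u_i)_{i\in D})$, which has dimension $k:=p+|D|$. From now on $G$, $J$ and $B$ are restricted to these coordinates. We add one more variable $z$. The augmented target $\nu$ has density proportional to
$$\exp\Big(-z-\sum_{i\notin D}d_i(\eta_i)\Big)\tag{2.2}$$
on the convex polyhedron
$$K:=\Big\{(\eta_i,u_i)\in P_i\ \ (i\in D),\quad\eta_i\in I_i\ \ (i\notin D),\quad z\ge b^T\theta+\sum_{i\in D}u_i\Big\}.$$
We call the facet given by the last constraint the *floor*. Integrating out $z$ and then $u$ shows that $\theta\sim\hat\pi$. The slacks $u_i-\hat f_i(\eta_i)$ and the height above the floor are standard exponentials, independent of each other and of $\theta$.

We describe the sampler in the standardized coordinates
$$y=(y',y_0):=\big(G^{-1/2}(w-\mathrm E_\nu w),\ z/(\kappa k)\big).$$
In these coordinates $\eta_i=\text{const}+s_i\langle e_i,y\rangle$ for a unit vector $e_i$.

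**Lemma 2.** *Under Assumptions 1 and 2,*

*(i) the total variation distance between $\hat\pi$ and $\pi$ is negligible;*

*(ii) under $\nu$, $I/4\preceq\operatorname{Cov}(y')\preceq4I$ and $\operatorname{Var}(y_0)\lesssim1$;*

*(iii) $M:=\sum_{i\notin D}R_ie_ie_i^T\preceq3\kappa I$ and $\sum_{i\notin D}R_i\le3\kappa p$.*

## 3. Subsampling MCMC Methodology

### 3.1. MCMC with reflections from single observations

To *reflect* a velocity $v$ in a unit vector $e$ is to replace it by $v-2\langle v,e\rangle e$. For $i\notin D$ put $\gamma_i(y):=s_id_i'(\eta_i)$, so that $|\gamma_i|\le R_i$.

**Algorithm 1 (one flight from $y$).** Draw $v\sim\mathcal N(0,I_{k+1})$ and an exponential time $\tau$ with rate $\kappa$. Run the following motion for time $\tau$ and return the position.

1. Between events, $\dot y=v$, $\dot v_0=-\kappa k$, and the other components of $v$ are constant.
2. On reaching a facet of $K$, reflect $v$ in its normal.
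3. For each $i\notin D$, reflect $v$ in $e_i$ at rate $(\gamma_i(y)\langle e_i,v\rangle)_+$.

Only $z$ is accelerated, so $w$ moves along straight segments. Let $P$ be the Markov kernel of one flight.

**Lemma 3.** *The motion is well defined from almost every initial state, has finitely many events in bounded time, and leaves $\nu\otimes\mathcal N(0,I)$ invariant.*

### 3.2. Inefficiency of the chain

**Lemma 4.** *Under Assumptions 1 and 2, every $\phi\in L^2(\nu)$ with mean zero satisfies*
$$\langle\phi,(I-P)\phi\rangle\gtrsim\frac{\|\phi\|^2}{\kappa^2L}.$$
*Hence, for $m=\lceil C\kappa^2L\rceil$, the kernel $Q:=((I+P)/2)^m$ satisfies $\|Q\phi\|\le\|\phi\|/2$.*

### 3.3. Computational complexity

A flight can contain on the order of $k$ events. Testing every wall after each one would take $k^2$ evaluations. The implementation in Section S1 avoids this.

**Lemma 5.** *Suppose that Assumptions 1 and 2 hold with $\kappa\le n$, and that a flight starts from $\nu$. There is an event $\mathcal A$, whose complement has negligible probability, on which the implementation reproduces the flight exactly. The expectation of the work times $1_{\mathcal A}$ is $\tilde O(k)$ loss evaluations and $\tilde O(kp)$ operations.*

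### 3.4. Cost per effective draw

The sampler starts from one further pilot draw, generates $u$ and $z$ given $\theta$, and records $\theta$ after each application of $Q$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and that $2N+1=\tilde O(p)$ independent draws from $\pi$ are given. After a set-up of $\tilde O(np)$ loss evaluations and $\tilde O(np^2)$ operations, the sampler returns $\theta_1,\dots,\theta_T$ with the following properties.*

*(i) With probability at least $1-\varepsilon$, they equal the first $T$ terms of a stationary sequence $(\theta_j^*)$ with marginal $\pi$ such that, for all $\phi,\psi\in L^2(\pi)$ and $l\ge1$,*
$$\big|\operatorname{Cov}\big(\phi(\theta_j^*),\psi(\theta_{j+l}^*)\big)\big|\le2^{-l}\sqrt{\operatorname{Var}_\pi\phi\,\operatorname{Var}_\pi\psi}.$$
*In particular, every inefficiency factor of $(\theta_j^*)$ is at most 3.*

*(ii) The expected cost per draw is $\tilde O(\kappa^2(p+|D|))$ loss evaluations and $\tilde O(\kappa^2p(p+|D|))$ operations.*

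The proof is in Section S2. The pilot can be produced once, in polynomial time, by a general log-concave sampler such as that of Lovász and Vempala (2007), under the usual guarantees on its input. If the joint law of the pilot is within $\varepsilon$ of independent exact draws in total variation, part (i) holds with $2\varepsilon$.

## 4. Applications

### 4.1. Arbitrary data sets

Taking $D=\{1,\dots,n\}$ and $\kappa=1$ removes Assumption 2.

**Corollary 1.** *Under Assumption 1 alone, with the pilot and set-up of Theorem 1, part (i) of that theorem holds at an expected cost of $\tilde O(n)$ loss evaluations and $\tilde O(np)$ operations per draw.*

Up to logarithms, this is the cost of evaluating the likelihood once for a dense design. The bound is unaffected by collinearity, separation, extreme leverage or misspecification. It covers nondifferentiable losses such as the check and hinge losses. When each $f_i$ is zero on a half-line and infinite elsewhere, it applies to the uniform distribution on any full-dimensional polytope with $n$ facets.

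### 4.2. Logistic and Poisson regression

Call a loss *regular* if it is finite, three times differentiable and satisfies $|f'''|\le f''$. The logistic loss $\log(1+e^\eta)-y\eta$, the Poisson loss $e^\eta-y\eta$ and convex quadratics are regular. Let $n_*$ be the number of terms that either are not regular or have $\sigma_i>1/(20L)$.

**Corollary 2.** *Suppose that Assumption 1 holds and that we know which losses are regular. With the pilot and set-up of Theorem 1, part (i) of that theorem holds at an expected cost of $\tilde O(p+n_*)$ loss evaluations and $\tilde O(p(p+n_*))$ operations per draw.*

The proof is in Section S3, where $D$ is chosen from the pilot. If $n_*=\tilde O(p)$, a draw costs $\tilde O(p^2)$ operations. Up to logarithms, that is the cost of drawing from a Gaussian with a dense Cholesky factor. The corollary does not require the posterior to be close to a Gaussian.

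## 5. Conclusions and Future Research

For regression posteriors with convex losses, a pilot of $\tilde O(p)$ draws is enough to make each later effective draw cost polylogarithmically many passes. For logistic and Poisson regression, the cost depends polynomially only on $p$ and on the number of uncertain predictors.

The result has limits. It does not reduce the cost of the pilot, so the gain arises when many more than $p$ effective draws are needed. It bounds all correlations between draws, but does not claim independence in total variation. It assumes exact arithmetic, the powers of $L$ are not optimized, and we report no experiments. Natural next problems are to build the pilot with the same dynamics, and to treat losses of several predictors, as in multinomial regression.

---

# Supplement

## S1. Implementation of a flight

### S1.1. Compact matrix computations

The implementation uses the original coordinates $(w,z)$, in which the initial velocity has covariance $\bar G:=\operatorname{diag}(G,\kappa^2k^2)$. Reflection in a hyperplane with normal $a$ subtracts
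$$2\,\frac{a^T(\dot w,\dot z)}{a^T\bar Ga}\,\bar Ga$$
from the velocity. The set-up stores $B$, the vectors $B^T(x_i,0)$ and $B^T(b,\mathbf 1)$, and a table for sampling $i\notin D$ with probability proportional to $R_i$. This takes $O(nN)$ evaluations and $O(npN)$ operations.

During a flight we represent the position as
$$w(t)=w(0)+(0,\alpha(t))+\beta(t)(0,\mathbf 1)+B\zeta(t),$$
with $\alpha\in\mathbb R^{D}$, $\beta\in\mathbb R$ and $\zeta\in\mathbb R^N$. Initially $\dot\alpha$ and $\dot\zeta$ are standard normal and $\dot\beta=0$, which gives $\dot w\sim\mathcal N(0,G)$.

Since $G=J+BB^T$, a reflection caused by term $i$ changes only $\dot\zeta$ and, if $i\in D$, the entry $\dot\alpha_i$. A reflection in the floor changes only $\dot\zeta$, $\dot\beta$ and $\dot z$. We store each $\alpha_i$ with the time of its last update, and maintain $\sum\alpha_i$ and $\sum\dot\alpha_i$.

A reflection, or the computation of one pair $(\eta_i,u_i)$ and its velocity, then takes $O(N)$ operations. So does finding the next collision with the floor, which is a root of a quadratic. Starting and ending a flight take $O(kN)$ operations.

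### S1.2. The tracked terms

For $i\in D$, the pair $(\eta_i,u_i)$ is an invertible affine function of the orthogonal projection of $y'$ on a two-dimensional subspace. We measure planar lengths in that subspace. The metric is the inverse of the $2\times2$ covariance matrix that $G$ assigns to the pair. Let $\delta_i$ be the distance from $(\eta_i,u_i)$ to the boundary of $P_i$, and let $r_0$ be the power of two in $(1/(2k),1/k]$.

Each $i\in D$ is *inspected* at time zero. An inspection tries $r=1,\frac12,\dots,r_0$ in turn. It tests whether the four points at distance $r$ along two orthogonal axes lie in $P_i$.

- If some radius passes, let $r$ be the largest. Then $\delta_i\ge r/\sqrt2$, and either $r=1$ or $\delta_i<2r$. The term is ignored until its next inspection.
- If none passes, then $\delta_i<r_0$. Put $r=r_0$. The term is *watched* until its next inspection.

The next inspection takes place after time $r/(2L)$.

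For a watched term we compute the exit time from $P_i$ along the current straight line, and recompute it after every event. The slack $u_i-\hat f_i(\eta_i)$ is concave and piecewise linear along a line. Bisection over the grid therefore finds the exit time exactly with $O(L)$ evaluations.

### S1.3. The subsampled terms

Proposals arrive as a Poisson process with rate $L\sum_{i\notin D}R_i$. Each selects $i$ with probability proportional to $R_i$, and reflects in $e_i$ with probability
$$\min\{1,\ (\gamma_i\langle e_i,v\rangle)_+/(LR_i)\}.$$
The walls $\eta_i\in I_i$, $i\notin D$, are not monitored. A priority queue orders the inspections, collisions and proposals. If an operation is undefined, the sampler stops and returns an arbitrary output.

## S2. Proofs

We use the following known results. For (F1) and (F2), see Lovász and Vempala (2007, Section 5) and Brazitikos et al. (2014).

**(F1)** Marginals of log-concave functions are log-concave. A real log-concave $Y$ with standard deviation $\sigma$ satisfies $\Pr(|Y-\mathrm EY|>a\sigma)\le e^{1-a}$. It follows that $\sigma\lesssim\mathrm E|Y-\mathrm EY|$. It also follows that conditioning a log-concave vector on an event of probability at least $1-c$ changes its covariance by at most a factor of two.

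**(F2)** The support of a log-concave density with mean zero and identity covariance contains the centred ball of radius $c$. In two dimensions such a density is at most $Ce^{-c|y|}$.

**(F3)** (Klartag, 2023.) A log-concave $Y\in\mathbb R^q$, $q\ge2$, satisfies $\operatorname{Var}\phi(Y)\lesssim\log q\,\|\operatorname{Cov}Y\|\,\mathrm E|\nabla\phi(Y)|^2$ for locally Lipschitz $\phi$.

**(F4)** (Matrix Bernstein inequality; Tropp, 2012.) Let $Y_1,\dots,Y_N\in\mathbb R^q$ be iid, with $|Y_j|^2\le A$, $A\ge1$ and $\mathrm EY_jY_j^T\preceq I$. Then $N^{-1}\sum Y_jY_j^T$ is within $1/4$ of its mean in operator norm, except with probability $2qe^{-cN/A}$.

**Lemma S1.** *Let $Y\in\mathbb R^q$ have mean $\bar y$ and density $e^{-\Phi}$, with $\Phi$ convex and lower semicontinuous.*

*(i) $\operatorname{Var}\Phi(Y)\lesssim q^2$ and $\Phi(\bar y)\le\min\Phi+2q$.*

*(ii) For any subgradient $s$ at $\bar y$ and any $a\ge1$, we have $\Phi(Y)-\Phi(\bar y)-\langle s,Y-\bar y\rangle\lesssim qa$, except with probability $Ce^{-a}$.*

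*(iii) Suppose that $q=2$, that $I/4\preceq\operatorname{Cov}Y\preceq4I$, and that $Y$ lies in a convex set. If $\delta$ is the distance from $Y$ to the boundary of that set, then $\mathrm E[(1+|Y-\bar y|)1\{\delta\le r\}]\lesssim r$.*

*Proof.* Let $y^*$ minimize $\Phi$, and put $\Delta:=\Phi(Y)-\Phi(y^*)$. By convexity,
$$\mathrm Ee^{\Delta/2}=\int e^{-(\Phi(y)+\Phi(y^*))/2}dy\le\int e^{-\Phi((y+y^*)/2)}dy=2^q.$$
Hence $\mathrm E\Delta\le2q$ and $\Pr(\Delta>2q+2a)\le e^{-a}$. With Jensen's inequality this gives (i).

The variable $\langle s,Y-\bar y\rangle$ has mean zero and is at most $\Delta$. Its mean absolute value is therefore at most $4q$, and (F1) gives (ii).

For (iii), each level set of the distance bounds a convex set, so its length inside a disc of radius $A$ is at most $2\pi A$. By the coarea formula, the part of $\{\delta\le r\}$ inside that disc has area at most $2\pi Ar$. Sum over annuli around $\bar y$, using (F2). ∎

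### Proof of Lemma 1

Part (ii) follows from (F1). For part (i), let $g_i\ge0$ be $f_i(\eta_i)$ minus a supporting line of $f_i$ at $\bar\eta_i$. The bounds below hold, for each $a\ge1$, outside an event of probability $Cne^{-a}$.

Lemma S1(ii) applied to $\pi$ gives $\sum_ig_i\lesssim pa$. By (F1), the marginal density of $\eta_i$ has the form $e^{-f_i-W_i}$ on the interior of its support, with $W_i$ convex. The excess of $f_i+W_i$ over a corresponding supporting line is at least $g_i$. Lemma S1(ii) with $q=1$ thus gives $\max_ig_i\lesssim a$. Multiplying the two bounds, and then integrating the tail,
$$\sum_ig_i^2\lesssim pa^2,\qquad\sum_i\mathrm Eg_i^2\lesssim pL^2.\tag{S1}$$

Let $\varrho_i$ be the residual from the least squares regression, under $\pi$, of $f_i(\eta_i)$ on $(1,\theta)$. It is also the residual of $g_i$. The fitted value $g_i-\varrho_i$ is affine in $\theta$ and has second moment at most $\mathrm Eg_i^2$. By (F1), $|g_i-\varrho_i|\lesssim a(\mathrm Eg_i^2)^{1/2}$. With (S1) this gives $|\varrho|^2\lesssim pL^2a^2$. Also $|\Sigma^{-1/2}(\theta-\mathrm E\theta)|^2\lesssim pa^2$, by (F1).

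Consider the invertible linear map that subtracts from $u$ its regression on $\theta$. It takes $F-\mathrm EF$ to $(\theta-\mathrm E\theta,\varrho)$, and it takes $\Gamma$ to $\operatorname{diag}(\Sigma,I+\operatorname{Cov}\varrho)$. Therefore
$$|\Gamma^{-1/2}(F-\mathrm EF)|^2\lesssim pL^2a^2.\tag{S2}$$

Put $Y_j:=\Gamma^{-1/2}\{F(\theta^{(2j)})-F(\theta^{(2j-1)})\}/\sqrt2$. Then $\mathrm EY_jY_j^T\preceq I$ and
$$\Gamma^{-1/2}G\,\Gamma^{-1/2}-I=\frac1N\sum_j\big(Y_jY_j^T-\mathrm EY_jY_j^T\big).$$
Replace $Y_j$ by zero when $|Y_j|^2>CpL^4$. By (S2), this changes some $Y_j$ only with negligible probability. It changes $\mathrm EY_jY_j^T$ by at most $1/4$ in norm when $C_0$ is large. Since $N\ge pL^5$, (F4) shows that the display has norm at most $1/2$, except with negligible probability. ∎

### Proof of Lemma 2

(i) Let $(\theta,u)$ have the density (2.1), and let $\Delta_i\lesssim Le^{-L}\sigma_i$ be the cell width in $I_i$. Standardize $(\eta_i,u_i)$ by its covariance. Suppose that $\eta_i\in I_i$, and that the standardized distance to the boundary of the epigraph of $f_i$ exceeds $\Delta_i/\sigma_i$. The epigraph then contains a segment centred at $(\eta_i,u_i)$ that extends $\Delta_i$ horizontally in each direction. This segment passes over both adjacent grid points, so $(\eta_i,u_i)\in P_i$.

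By Lemma S1(iii) and (F1), this holds for all $i$ except with negligible probability. Conditioning (2.1) on $\{(\eta_i,u_i)\in P_i\text{ for all }i\}$ gives the marginal $\hat\pi$, which proves (i).

(ii) The same conditioning gives $w$ its law under $\nu$. Lemma 1 and (F1) then yield the bounds on $\operatorname{Cov}(y')$.

We next prove (iii). We have $e_i=(G^{1/2}(x_i,0)/s_i,\,0)$ and $\hat\omega_i/s_i\le\sqrt2\,\omega_i/\sigma_i$. By Assumption 2,
$$\|M\|\le\sqrt2\,\kappa\,\|\Sigma^{-1/2}G_{\theta\theta}\Sigma^{-1/2}\|\le3\kappa.$$
Since $M$ has rank at most $p$, $\sum R_i=\operatorname{tr}M\le3\kappa p$.

Finally, $z$ equals $\sum_i\hat f_i(\eta_i)-\sum_{i\notin D}d_i(\eta_i)$ plus $|D|+1$ independent exponentials. The first sum has standard deviation $O(p)$, by Lemma S1(i). The second has standard deviation at most $2\sum R_i$, because $d_i$ is $\hat\omega_i$-Lipschitz. Hence $\operatorname{Var}z\lesssim\kappa^2k^2$, which completes (ii). ∎

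### Proof of Lemma 3

The energy $\kappa ky_0+|v|^2/2$ is conserved, and sets of bounded energy are bounded in phase space.

First omit step 3 of Algorithm 1. The usual construction of billiard flows applies (Cornfeld et al., 1982, Chapter 6). The collision map preserves the flux measure $|\langle v,e\rangle|\,dS\,dv$, where $e$ is the normal, and this measure is finite at bounded energy. Paths that graze a facet or meet a face of codimension two form a null set. By Poincaré recurrence, the times between collisions have infinite sum almost everywhere. The resulting flow preserves Lebesgue measure and is reversed by $v\mapsto-v$.

Now include step 3. The total rate is bounded at bounded energy, so the random reflections do not accumulate. For fixed reflection times and labels, the map from the initial to the final state is a composition of measure preserving maps. The times have a density, so by Fubini's theorem the process is almost surely well defined.

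Write $\dot d_i$ for the time derivative of $d_i(\eta_i)$. Start the process from $\nu\otimes\mathcal N(0,I)$. Up to a function of the energy, a path on $[0,t]$ with random reflections at times $t_j$ and labels $i_j$ has density
$$\exp\Big(-\sum_id_i\big|_0-\int_0^t\sum_i(\dot d_i)_+\Big)\prod_j\big(\dot d_{i_j}(t_j-)\big)_+.$$
We have $d_i|_0+\int(\dot d_i)_+=d_i|_t+\int(-\dot d_i)_+$, and a reflection in $e_i$ changes the sign of $\dot d_i$. The path therefore has the same density as its time reversal with velocities negated. The final state, with velocity negated, thus has the initial law. The Gaussian is symmetric, so invariance follows. ∎

### Proof of Lemma 4

Write the density of $\nu$ as $e^{-\Psi}1_K$. Then $\nabla\Psi=\kappa k\,e_0+\sum_{i\notin D}\gamma_ie_i$, where $e_0$ is the direction of $y_0$. For a vector field $X$ put $\operatorname{div}_\nu X:=\operatorname{div}X-\langle\nabla\Psi,X\rangle$. Norms are in $L^2(\nu)$, with the Frobenius norm for $\nabla X$. Call $X$ *admissible* if it is smooth, compactly supported and tangent to every facet of $K$.

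**Lemma S2.** *If $\phi\in L^2(\nu)$ has mean zero, there is a field $X$ with*
$$\operatorname{div}_\nu X=\phi,\qquad\|\nabla X\|\le\|\phi\|,\qquad\|X\|^2\lesssim L\|\phi\|^2,$$
*which is a limit in $H^1(\nu)$ of admissible fields.*

*Proof.* Extend each $d_i$ linearly, so that $\Psi$ is convex and Lipschitz on $\mathbb R^{k+1}$. By mollification, choose a smooth convex $\Psi_j$ within $1/j$ of $\Psi+j\operatorname{dist}(\cdot,K)^2$, and let $\nu_j\propto e^{-\Psi_j}$. These potentials grow at least linearly, uniformly in $j$. Hence $\nu_j\to\nu$ in total variation and in second moments, and $\nu_j/\nu\to1$ uniformly on $K$. By Lemma 2(ii) and (F3), the Poincaré constant of $\nu_j$ is $O(L)$ for large $j$.

Let $A_j\psi:=\operatorname{div}_{\nu_j}\nabla\psi$. The functions $A_j\psi$ with $\psi\in C_c^\infty$ are dense among the mean zero functions in $L^2(\nu_j)$. Indeed, a function $g$ orthogonal to them is a smooth solution of $A_jg=0$. It satisfies $\int|\nabla(\chi g)|^2d\nu_j=\int g^2|\nabla\chi|^2d\nu_j$ for every cutoff $\chi$, and is therefore constant.

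Extend $\phi$ by zero and choose $\psi_j\in C_c^\infty$ with $\|A_j\psi_j-\phi\|_{L^2(\nu_j)}\to0$. Bochner's identity, convexity and the Poincaré inequality give, in $L^2(\nu_j)$,
$$\|\nabla^2\psi_j\|\le\|A_j\psi_j\|,\qquad\|\nabla\psi_j\|^2\lesssim L\|A_j\psi_j\|^2.$$
A subsequence of $\nabla\psi_j$ converges weakly in $H^1(\nu)$ to a field $X$ with the stated bounds. Integrate by parts under $\nu_j$ and pass to the limit. The contribution from outside $K$ vanishes by the Cauchy–Schwarz inequality, so
$$\int\langle X,\nabla\chi\rangle\,d\nu=-\int\phi\chi\,d\nu\qquad\text{for all }\chi\in C_c^\infty(\mathbb R^{k+1}).$$
Thus $\operatorname{div}_\nu X=\phi$, and the normal trace of $X$ vanishes on every facet.

It remains to approximate $X$. Each of the following steps preserves tangency and makes an arbitrarily small change in $H^1(\nu)$.

1. Cut $X$ off at infinity.
2. Project its values on a large centred ball, so that it is bounded.
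3. Multiply it by a logarithmic cutoff that vanishes near the faces of codimension at least two. These have zero $H^1$ capacity.
4. Use a partition of unity to reduce to fields whose support meets at most one facet. Extend the normal component oddly and the other components evenly across that facet, and mollify with a radial kernel. ∎

Let $X$ be admissible and put $h(y,v):=\langle v,X(y)\rangle$. Tangency means that $h$ does not jump at collisions. Write $\xi_i:=\langle e_i,v\rangle$. The generator of the motion gives
$$\mathcal Lh=v^T(\nabla X)v-\kappa kX_0-S,\qquad S:=2\sum_{i\notin D}(\gamma_i\xi_i)_+\,\xi_i\,\langle e_i,X\rangle.$$
Since $2\mathrm E[(\gamma_i\xi_i)_+\xi_i\mid y]=\gamma_i$, we have $\mathrm E[\mathcal Lh\mid y]=\operatorname{div}_\nu X$.

Given $y$, the quadratic form has variance at most $2|\nabla X|^2$. For $S$ we use the Gaussian Poincaré inequality, with
$$\nabla_vS=4\sum_i(\gamma_i\xi_i)_+\langle e_i,X\rangle e_i.$$
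Terms with $R_i=0$ vanish. For the others, the Cauchy–Schwarz inequality gives $|\sum a_ie_i|^2\le\|M\|\sum a_i^2/R_i$. Hence
$$\operatorname{Var}(S\mid y)\le8\|M\|\sum_iR_i\langle e_i,X\rangle^2\le72\kappa^2|X|^2.$$
It follows that
$$\|\mathcal Lh-\kappa h\|\le\|\operatorname{div}_\nu X\|+\sqrt2\,\|\nabla X\|+10\kappa\|X\|.\tag{S3}$$

Let $Z_t=(y(t),v(t))$ be the stationary motion. Because $\tau$ is exponential with rate $\kappa$, Dynkin's formula gives
$$\mathrm E[(\mathcal Lh-\kappa h)(Z_\tau)\mid Z_0]=-\kappa h(Z_0).$$
Since $Z_\tau$ has the same law as $Z_0$,
$$\mathrm E\big[\{\phi(y(\tau))-\phi(y(0))\}\,(\mathcal Lh-\kappa h)(Z_\tau)\big]=\mathrm E[\phi\,\mathcal Lh]=\langle\phi,\operatorname{div}_\nu X\rangle.$$
By the Cauchy–Schwarz inequality,
$$\langle\phi,\operatorname{div}_\nu X\rangle^2\le2\langle\phi,(I-P)\phi\rangle\,\|\mathcal Lh-\kappa h\|^2.$$
Let $X$ tend to the field of Lemma S2. The operator $\operatorname{div}_\nu$ is continuous on $H^1(\nu)$, because $\nabla\Psi$ is bounded. By (S3),
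$$\|\phi\|^4\lesssim\kappa^2L\,\|\phi\|^2\,\langle\phi,(I-P)\phi\rangle,$$
which is the first claim. The second follows from
$$\|(\phi+P\phi)/2\|^2\le\|\phi\|^2-\tfrac12\langle\phi,(I-P)\phi\rangle.\qquad∎$$

### Proof of Lemma 5

*Rate of events.* Let $\psi\ge0$ be a bounded Lipschitz function of $y'$. We claim that, per unit time,
$$\mathrm E\sum_{\text{events}}\psi\ \lesssim\ \kappa k\,\mathrm E\psi+\mathrm E|\langle y',\nabla\psi\rangle|.\tag{S4}$$
Random reflections contribute at most $\mathrm E\psi\sum R_i\lesssim\kappa p\,\mathrm E\psi$. By stationarity, collisions have the flux intensity $\nu(y)\langle v,e\rangle_+\,dS\,\mathcal N(dv)$, where $e$ is the outward normal.

The height above the floor is independent of $y'$ and has density one at zero. By Lemma 2(ii), its velocity is Gaussian with variance at most
$$\kappa^2k^2+4\operatorname{Var}\Big(b^T\theta+\sum_{i\in D}u_i\Big)\le\kappa^2k^2+4\operatorname{Var}z\lesssim\kappa^2k^2.$$
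The floor therefore contributes $O(\kappa k\,\mathrm E\psi)$.

The other facets are those of the support $K'$ of $y'$. Let $e^{-\Phi}$ be the density of $y'$. By (F2), $\langle y',e\rangle\ge c$ on $\partial K'$. By convexity and Lemma S1(i), $\langle y',\nabla\Phi\rangle\ge\Phi(y')-\Phi(0)\ge-2k$. The divergence theorem gives
$$c\int_{\partial K'}\psi e^{-\Phi}dS\le\mathrm E\big[\psi\,(k-\langle y',\nabla\Phi\rangle)+\langle y',\nabla\psi\rangle\big]\le3k\,\mathrm E\psi+\mathrm E|\langle y',\nabla\psi\rangle|.$$
This proves (S4). Taking $\psi=1$ shows that there are $O(\kappa k)$ events per unit time.

*The event $\mathcal A$.* Call a velocity *fast* if its projection on the plane of some $i\in D$, or on $e_i$ for some $i\notin D$, has length greater than $L$. The fast velocities have Gaussian measure at most $ne^{-L^2/2}$.

In each of the intensities above, the velocity after the event has a Gaussian law weighted by the positive part of one linear function. By the Cauchy–Schwarz inequality, events that produce a fast velocity have rate $O(\kappa k\sqrt n\,e^{-L^2/4})$. The projections are constant between events. Hence, except with negligible probability, the velocity is never fast during the flight.

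By (F1), Lemma 2(i) and stationarity, we also have $|\eta_i-\bar\eta_i|\le L\sigma_i$ for all $i$ at every integer time in $[0,\tau]$, except with negligible probability. Let $\mathcal A$ be the intersection of these two events. On $\mathcal A$:

- $|\eta_i-\bar\eta_i|\le(1+\sqrt2)L\sigma_i$ throughout, so no unmonitored wall is reached;
- an ignored term moves at most $r/2<\delta_i$ before its next inspection, so no collision is missed;
- the rate for $i\notin D$ is at most $LR_i$, so the thinning in Section S1.3 is exact.

Drive the flight and its implementation by the same Poisson processes. They then agree on $\mathcal A$.

*Inspections.* Put $\hat\delta_i:=\max\{r_0,\min(\delta_i,1)\}$. On $\mathcal A$ we have $\hat\delta_i\le3r$ throughout the period of length $r/(2L)$ that follows an inspection. Term $i$ is therefore inspected at most
$$1+6L\int_0^\tau\frac{dt}{\hat\delta_i(t)}$$
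times. Lemma S1(iii) gives $\mathrm E[1/\hat\delta_i]\lesssim1+\log(1/r_0)\lesssim L$. The expected number of inspections in a flight is thus $O(kL^2)$.

*Watched terms.* On $\mathcal A$, a watched term has $\delta_i\le2r_0$. Apply (S4) to
$$\psi_i:=\min\{1,(2-\delta_i/(2r_0))_+\}.$$
Its gradient lies in the plane of term $i$, has length at most $1/(2r_0)$, and vanishes when $\delta_i>4r_0$. Lemma S1(iii) gives $\mathrm E\psi_i\lesssim r_0$ and $\mathrm E|\langle y',\nabla\psi_i\rangle|\lesssim1$. Since $kr_0\le1$, the exit time of term $i$ is recomputed $O(\kappa)$ times per unit time in expectation.

*Total.* A flight has mean duration $1/\kappa$. In expectation it has $O(k)$ events, $O(k)$ recomputations, $O(kL^2)$ inspections and $O(pL)$ proposals. Each takes $\tilde O(1)$ evaluations and $\tilde O(p)$ operations, by Section S1. ∎

### Proof of Theorem 1

If $\kappa>n$, use $D=\{1,\dots,n\}$ and $\kappa=1$ instead, which gives a bound at least as good. We may therefore assume $\kappa\le n$. The cost of the set-up is given in Section S1.1.

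Condition on a good pilot. By Lemma 2(i), the starting point can be coupled to a draw from $\nu$ with negligible probability of disagreement. Consider the stationary chain with kernel $Q$ started from that draw. By Lemma 4, the correlation between any two functions of states $l$ steps apart is at most $2^{-l}$ in absolute value.

The $T$ draws use at most $Tm$ flights, each starting from $\nu$. By Lemma 5, the implementation follows the chain except with negligible probability. The expected work on the event that it does so is bounded as in part (ii).

A maximal coupling gives a Markov kernel that maps $\hat\pi$ to $\pi$ and moves with negligible probability. Apply it independently to the $\theta$ component of each state, and call the results $\theta_j^*$. This sequence is stationary with marginal $\pi$. It satisfies the same correlation bound, because conditional expectation does not increase variance.

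If the pilot is not good, let $(\theta_j^*)$ be iid from $\pi$. The marginal is $\pi$ for every pilot, so the covariance bound also holds unconditionally. The inefficiency factor is at most $1+2\sum_{l\ge1}2^{-l}=3$.

Finally, stop the sampler if either count of work exceeds $4/\varepsilon$ times its bound. By Markov's inequality this adds at most $\varepsilon/2$ to the failure probability. All other failures together have negligible probability. For large $C_0$ this is at most $\varepsilon/2$, and they add $O(1)$ to the expected work. ∎

Lemma 1 concerns all $n$ terms at once. The proof therefore allows $D$ to depend on $\theta^{(1)},\dots,\theta^{(2N)}$, provided that Assumption 2 and the bound on $|D|$ hold for every good pilot.

## S3. Checking Assumption 2 for logistic and Poisson regression

We prove Corollary 2. Let $D$ consist of the terms that are not regular or have $s_i>1/(13L)$. For a good pilot, the latter have $\sigma_i>1/(20L)$, so $|D|\le n_*$. Every $i\notin D$ has $9L\sigma_i\le9\sqrt2/13<1$.

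For $i\notin D$ put $h_i:=f_i''(\bar\eta_i)$. Regularity gives $h_i/e\le f_i''\le eh_i$ on the interval in Assumption 2. We can therefore take $\omega_i=18eL\sigma_ih_i$, and then
$$\sum_{i\notin D}\frac{\omega_i}{\sigma_i}x_ix_i^T=18eL\,H,\qquad H:=\sum_{i\notin D}h_ix_ix_i^T.$$

Condition $\pi$ on the bounded convex set $\{|\eta_i-\bar\eta_i|\le9L\sigma_i\text{ for all }i\}$, and let $\Sigma'$ be the resulting covariance. By (F1), $\Sigma'\succeq\Sigma/2$. On this set the function $\sum_if_i(\eta_i)-\theta^TH\theta/(2e)$ is convex.

By the Brascamp–Lieb inequality, a density $e^{-V}$ with $V-\theta^TA\theta/2$ convex and $A\succ0$ has covariance at most $A^{-1}$. Adding a vanishing quadratic if $H$ is singular, we obtain
$$H\preceq e(\Sigma')^{-1}\preceq2e\,\Sigma^{-1}.$$
Assumption 2 thus holds with $\kappa=36e^2L$, and Theorem 1 gives the result. ∎
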